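# Proper Learning of Interfering Branches and Periodic Matrix Product States Is NP-Hard at Constant Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superpositions of a fixed number of matrix product states can be learned properly and agnostically in polynomial time, provided that the branches barely interfere. We ask whether this proviso can be dropped, and show that it cannot unless NP ⊆ BQP. With the number of branches, the bond dimension, the local dimension and the accuracy all fixed, it is NP-hard to decide whether an explicitly given state is exponentially close to such a superposition or at constant distance from every one. The same construction proves this for periodic-boundary matrix product states, whose proper learnability had been left open. The main idea is that cancellations can force certain amplitudes to vanish to exponential precision, and such zeros let a chain of constant bond dimension perform long computations without noise. The gap becomes constant when the computation is repeated with high weight and the zeros are forced with low weight. Interference is harmless when the branch coefficients are polynomially bounded.

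## 1 Introduction

Matrix product states (MPSs) are the standard compact description of one-dimensional quantum systems. Two of their simplest extensions are coherent superpositions of a few MPSs, called branches, and MPSs with periodic boundary conditions, or rings. A sum of $r$ branches of bond dimension $D$ is an open MPS of bond $rD$, and a ring of bond $D$ is an open MPS of bond $D^2$. Both can therefore be learned from copies if a larger open MPS is an acceptable answer [CPF+10, BBK+25]. A *proper* learner has the harder task of staying within the class.

Cedillo Vayson de Pradenne and Cotler [CC26] gave a proper agnostic learner for open MPSs, with runtime polynomial in the number of sites $n$ when the other parameters are fixed. They extended it to superpositions of $r$ branches that satisfy a local noninterference condition, and left rings open. Noninterference is motivated by decoherence, and it enters their algorithm as one more constraint to track. It is thus natural to ask whether the plain problem, with no constraint on the branches, is also tractable. We show that it is not, and that neither is the problem on a ring.

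Specifically, there are constants $r,D,d$ and $\varepsilon_0>0$ for which the following is NP-hard, for either class. Given an explicit open MPS of constant bond dimension on $n$ sites of dimension $d$, decide whether its best fidelity with the class is exponentially close to one or at most $1-\varepsilon_0$.

There are two obstacles to such a result. First, a bond of constant dimension seems to carry only $O(\log n)$ useful bits, which is why dynamic programming works for a single MPS. Second, if a long computation is spread over a normalized state, each step has little weight. An approximation with constant error can then corrupt a constant fraction of the steps.

We overcome the first obstacle with exact zeros. An approximating MPS is free to perturb its tensors. But if it must give exponentially small amplitude to certain pairs of boundary conditions, its tensors must satisfy point–line incidences to exponential precision, and incidences can do arithmetic. We force the zeros with long words, called *fuses*, that are absent from one part of the target and present in another.

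We overcome the second obstacle by using two different weights. The target has $N$ blocks. In its main part every block carries the whole computation, so a constant total error leaves a squared error of order $1/N$ in a typical block. For large $N$ this protects every step. The fuses have weight only $1/N$ per block, but a block needs just constantly many of them, so in a typical block they all survive as well.

The arithmetic is von Staudt's classical construction, and the cancellations are degenerations of the kind that make tensor network classes fail to be closed. Appendix A describes these connections and earlier hardness results. The precise statements follow.

## 2 Results

### 2.1 Problem formulation and main result

Let $\mathsf{MPS}_D$ be the set of normalized open MPSs of bond dimension at most $D$ in $(\mathbb C^d)^{\otimes n}$. Let $\mathsf{SUM}_{r,D}$ and $\mathsf{RING}_D$ consist of the normalized states of the forms
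$$\sum_{a=1}^r c_a|\psi_a\rangle\quad(\psi_a\in\mathsf{MPS}_D),\qquad \sum_{w}\operatorname{tr}\big(A_1(w_1)\cdots A_n(w_n)\big)|w\rangle\quad(A_i(x)\in M_D),$$
respectively. A *description* of such a state lists, in binary, Gaussian-rational tensors that produce it up to normalization. The fidelity of nonzero vectors is $F(u,\psi):=|\langle u|\psi\rangle|^2/(\|u\|^2\|\psi\|^2)$.

**Theorem 1 (Hardness at constant accuracy).** *Let $r=11$, $D=178$ and $d=rD^2$, and let $\mathcal C$ be either $\mathsf{SUM}_{r,D}$ or $\mathsf{RING}_D$. There are constants $\varepsilon_0,c>0$ such that, given a rational open MPS $u$ of bond dimension at most $D^2$, it is NP-hard to distinguish the following cases.*

- *Yes: some $\psi\in\mathcal C$ with a description of length $\operatorname{poly}(n)$ has $F(u,\psi)\ge1-2^{-n^c}$.*
- *No: every $\psi\in\mathcal C$ has $F(u,\psi)\le1-\varepsilon_0$.*

**Corollary 2 (No efficient proper learner).** *Fix these parameters and $\varepsilon=\varepsilon_0/4$. Unless $\mathsf{NP}\subseteq\mathsf{BQP}$, no $\operatorname{poly}(n)$-time quantum algorithm, given copies of $\rho$, does any of the following with probability $2/3$.*

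1. *Estimate $\sup_{\psi\in\mathcal C}\langle\psi|\rho|\psi\rangle$ to within $\varepsilon$.*
2. *Output a state of $\mathcal C$ whose score is within $\varepsilon$ of this supremum, in any format from which its fidelity with an explicit MPS can be estimated efficiently.*
3. *Output a description of a state of $\mathcal C$ with score at least $1-\varepsilon$, under the promise that $\rho$ is a state of $\mathcal C$ with a description of polynomial length.*

For $\mathsf{MPS}_D$, both score estimation and proper agnostic learning take polynomial time [CC26]. The proof of Theorem 1 is a reduction from Partition. The next three subsections explain its parts.

### 2.2 Computing with exact zeros

We build an open chain of $m$ sites and bond dimension $D$, called the *machine*. Write $V(w)$ for the product of its matrices along a word $w$. The machine has a source $\mathsf a_p$ for each of ten labels $p$, and sinks $\mathsf z_\tau$ indexed by sets $\tau$ of labels. A path from $\mathsf a_p$ to $\mathsf z_\tau$ writes a point $X$ of the projective plane into a three-dimensional register and later reads it with a line $Y$. Its amplitude is $XY$. The conditions
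$$\langle\mathsf a_p|V(w)|\mathsf z_\tau\rangle=0\qquad\text{for all }w\text{ and all }p\in\tau\tag{1}$$
are therefore incidences. Some say that three points are collinear. The others say that a point is unchanged between consecutive configurations.

Proposition 5 shows that if a chain is close to the machine and satisfies (1) up to exponentially small error, then the Partition instance has a solution. The solution affects only low-order digits of the points, so the target can be written down without knowing it.

### 2.3 Forcing zeros with fuses

A fuse is a word of length $m$ all of whose symbols have matrix zero in the machine. In any chain whose matrices are $\delta$-close to those of the machine, the product along a fuse has norm at most $(C\delta)^m$.

In a ring, the maps from a given source to a given sink form a one-dimensional space. In a sum of $r$ branches they form an $r$-dimensional space. We give the target additional boundary conditions under which that many fuses appear, linearly independently and with unit amplitude. The fuses then form a well-conditioned basis of the space. Every other word is a bounded combination of them, so it is exponentially small too. This gives (1).

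Conversely, when (1) holds exactly, the fuses can be amplified by an exponentially large factor without amplifying anything else. A ring supplies this factor through its closing bond, and a superposition supplies it through cancellation between branches.

### 2.4 From constant fidelity to entrywise accuracy

Let $\phi$ be the unnormalized state of one block of the machine. It has polynomially many nonzero amplitudes, all bounded. Schematically, the target is
$$u\ \sim\ \Big(\frac{\phi}{\|\phi\|}\Big)^{\otimes N}+\frac1{\sqrt N}\sum_{i=1}^N\gamma^{\otimes(i-1)}\otimes\chi\otimes\gamma'^{\otimes(N-i)},$$
where $\gamma,\gamma'$ are fixed background states and $\chi$ is a sum of constantly many words, including the fuses. If $\psi$ is within a small constant of $u$, then in some block its deviation is a small multiple of $N^{-1/2}$, apart from a harmless rescaling of the backgrounds. For $N\ge\|\phi\|^2$, this controls every amplitude of both $\phi$ and $\chi$ (Lemma 9).

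### 2.5 Learning with bounded cancellation

Let $\mathsf{SUM}_{r,D}(\kappa)$ be the set of normalized superpositions with $\sum_a|c_a|\le\kappa$. The noninterference condition of [CC26] implies $\kappa=O(\sqrt r)$. A small change to their algorithm shows that only this consequence matters for efficiency.

**Proposition 3.** *For fixed $r,D,d,\varepsilon$, an algorithm running in time $\operatorname{poly}(n,\kappa)$ on copies of any $\rho$ outputs, with probability $2/3$, a state of $\mathsf{SUM}_{r,D}(2\kappa)$ whose score is at least the best score in $\mathsf{SUM}_{r,D}(\kappa)$ minus $\varepsilon$.*

## 3 Discussion

Proper learnability of MPSs survives neither the superposition of a constant number of them nor the addition of a single bond. The obstruction is purely computational, since both classes lie in $\mathsf{MPS}_{D^2}$, all of whose scores are determined approximately by polynomially many copies [CC26]. Theorem 1 also shows that, unless P = NP, the optimal infidelity cannot be efficiently approximated within any polynomial factor. For a single MPS, the compression sweep of [CC26] achieves the factor $D+1$.

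We have not optimized the constants, and $\varepsilon_0$ is very small. The proof uses up the whole bond space, so it does not exclude learners that are allowed somewhat more branches or a somewhat larger ring. We do not know whether two branches already suffice for hardness, or whether a ring of bond $o(D^2)$ can compete efficiently with rings of bond $D$.

# Appendices

## A Related work

Improper agnostic learning of MPSs is due to Bakshi et al. [BBK+25], and was extended to general graphs in [CMS26]. Arunachalam and Dutt [AD26] learn superpositions of MPSs with bounded coefficient sum, without a properness guarantee. The proper learners of [CC26], on which Proposition 3 rests, use dynamic programs related to those of [SC10, AAI10].

The published hardness results known to us need a growing dimension or a shrinking error. Finding the closest product state is hard at inverse-polynomial accuracy [BBK+25]. Rank-one tensor approximation is hard for growing local dimension [HL13], and finding MPS ground states is hard for growing bond dimension [SCV08]. Positivity of matrix product operators is hard as an exact question [KGE14].

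Tensors of bounded rank and tensor rings do not form closed sets [dSL08, LQY12, BLF22], and states on the boundary have been used as a resource [CLVW20, CGSW21]. The scalings in Appendix D are degenerations in the sense of [Str87]. Encoding arithmetic by incidences goes back to von Staudt and underlies Mnëv's universality theorem [Mnë88]. Lemma 7 is the usual Hankel-matrix argument [CP71].

## B The Machine

Matrices act on row vectors, and $[j\to k]:=|j\rangle\langle k|$. Constants $C$ and those hidden in $O(\cdot)$ are absolute. The number $\delta$ is a sufficiently small constant.

### B.1 An arithmetic program

Partition asks whether given positive integers $h_1,\dots,h_k$ admit signs with $\sum_i\pm h_i=0$. It is NP-complete [Kar72]. Choose $B$, linear in the input length and larger than a suitable constant, with $k\le B$ and $\sum_ih_i<2^B$.

The program has variables $\alpha,\beta,\sigma$, initially zero. An instruction $(x;\ \text{relation})$ gives the variable $x$ a new value that satisfies the relation. The program begins with $(\sigma;\ 0+0=\sigma)$ and then does the following for each $i$.

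1. $(\alpha;\ 0+0=\alpha)$.
2. For each of the $2B$ binary digits $g$ of $h_i$, least significant first: $(\beta;\ \alpha+g=\beta)$, then $(\alpha;\ \alpha+\alpha=\beta)$.
3. $(\beta;\ \alpha\cdot\alpha=\beta)$, then $(\alpha;\ \alpha\cdot\alpha=\beta)$.
4. $(\beta;\ \sigma+\alpha=\beta)$, then $(\sigma;\ \beta+0=\sigma)$.

A final instruction changes nothing and has the relation $0+0=\sigma$. There are $T=O(B^2)$ instructions.

Item 2 produces $\alpha=4^{-B}h_i$, and item 3 may change its sign. Each choice of signs determines a *run* that satisfies all relations except possibly the last. The run is *accepting* if it satisfies the last one too, which happens exactly when the signs solve the instance. All values lie in $[-2,2]$, and corresponding values in any two runs differ by $O(2^{-B})$.

### B.2 Configurations

Fix a run. Instruction $t$ has a configuration of row vectors $X_p^t\in\mathbb R^3$, indexed by a set $\mathcal P$ of ten labels. It also has a list of *tested* triples $\tau\subset\mathcal P$, each with a line, which is a column vector $Y_\tau^t$.

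Five of the points are
$$E_1=(1,0,0),\quad E_2=(0,1,0),\quad E_3=(0,0,1),\quad E_4=(1,1,1),\quad E_5=(1,1,0).$$
Each variable $x$ has a point $P_x=(x,x,1)$, using its value after the instruction. For the constants put $P_0:=E_3$ and $P_1:=E_4$. Test $\{E_1,E_2,E_5\}$ with the line $(0,0,1)$. Test $\{E_3,E_4,E_5\}$, and $\{E_3,E_4,P_x\}$ for each variable $x$, with the line $(1,-1,0)$.

The last two points depend on the relation.

- For $x+y=z$, put $Q=(x,0,1)$ and $Q'=(z,y,1)$, and test $\{Q,Q',E_5\}$ with $(1,-1,-x)$.
- For $xy=z$, put $Q=(1,x,1)$ and $Q'=(y,z,1)$, and test $\{Q,Q',E_3\}$ with $(x,-1,0)$.

Each $R\in\{Q,Q'\}$ has the form $(x',y',1)$, where $x',y'$ are variables or constants. Test $\{E_2,P_{x'},R\}$ with $(1,0,-x')$ and $\{E_1,P_{y'},R\}$ with $(0,1,-y')$.

For $t\ge2$, the *kept* labels are $E_1,\dots,E_4$ and those $P_x$ for which instruction $t$ does not assign $x$. In an accepting run, every tested triple lies on its line, and $X^t_p=X^{t-1}_p$ for kept $p$.

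### B.3 The matrices

We call the basis vectors of $\mathbb C^D$ *lanes*. There are 20 *outer* lanes $\mathsf{in}_p,\mathsf{out}_p$. The remaining *core* lanes are:

- two lanes $\mathsf s,\mathsf e$;
- 20 lanes $\mathsf a_p,\mathsf f_p$;
- 130 lanes $\mathsf z_\tau$, one for each $\tau\subset\mathcal P$ of size one or three;
- two registers $S,S'$ of three lanes each, with $D\times3$ inclusion matrices $J,J'$.

This gives $D=178$. Put $\ell:=6B$. Instruction $t$ occupies a site $\mathrm A_t$, then $\ell$ idle sites, a site $\mathrm B_t$, another $\ell$ idle sites, and a site $\mathrm C_t$. The machine has $m=T(2\ell+3)=O(B^3)$ sites. Its symbols and their matrices are as follows.

- At every site, $\mathrm{hold}_j=[j\to j]$ for each outer lane $j$ and for $j=\mathsf s,\mathsf e,\mathsf a_p,\mathsf z_\tau$.
- At every site, $\mathrm{load}_j=[\mathsf s\to j]$ for core $j\ne\mathsf s$, and $\mathrm{unload}_j=[j\to\mathsf e]$ for core $j\ne\mathsf e$.
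- Except at the sites $\mathrm A_t$, $\mathrm{hold}_S=JJ^{\mathsf T}$.
- Except at the sites $\mathrm A_t$ and $\mathrm C_t$, $\mathrm{hold}_{S'}=J'J'^{\mathsf T}$.
- At $\mathrm A_t$ and $\mathrm B_t$, $\mathrm{move}=JJ'^{\mathsf T}$.
- At $\mathrm A_t$, $\mathrm{write}_p=|\mathsf a_p\rangle X_p^tJ^{\mathsf T}$.
- At $\mathrm B_t$, $\mathrm{test}_\tau=JY^t_\tau\langle\mathsf z_\tau|$ for each tested $\tau$.
- At $\mathrm C_t$, $\mathrm{keep}_{p,i}=J'(X_p^t\times E_i)^{\mathsf T}\langle\mathsf z_{\{p\}}|$ for each kept $p$ and $i=1,2,3$.

Every other symbol has matrix zero. For a word $w$ on an interval of sites, $V(w)$ is the product of its matrices.

**Lemma 4.** *All $V(w)$ have norm $O(1)$, and they change by $O(2^{-B})$ when the run is changed. Only $O(m^5)$ words of length $m$ have $V(w)\ne0$. For an accepting run, (1) holds.*

*Proof.* Every symbol other than a hold advances a path in the order $\mathsf s<\{\mathsf a_p,\mathsf f_p\}<S<S'<\mathsf z_\tau<\mathsf e$. A word with nonzero product therefore has at most five such symbols. If it has any, they determine all the holds, and otherwise it is a constant word. Each entry of $V(w)$ is $0$, $1$, a coordinate of a point or line, or the pairing of a point with a line. This proves all but the last assertion.

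A path from $\mathsf a_p$ to $\mathsf z_\tau$ writes some $X_p^t$. The missing holds force it to be read at $\mathrm B_t$, $\mathrm C_t$ or $\mathrm C_{t+1}$. If $p\in\tau$ and the run is accepting, the line used annihilates $X_p^t$ in each case. ∎

### B.4 Nearby chains with small zeros

**Proposition 5.** *Let $A$ be a chain of $D\times D$ matrices with $A(w)=V(w)+O(\delta)$ for every word on every interval. Suppose there are rows $l_p=\langle\mathsf a_p|+O(\delta)$ and columns $r_\tau=|\mathsf z_\tau\rangle+O(\delta)$ such that*
$$|l_pA(w)r_\tau|\le\zeta:=2^{-\ell}\qquad\text{for all words }w\text{ of length }m\text{ and all }p\in\tau.\tag{2}$$
*Then the Partition instance has a solution.*

*Proof.* We first find three-dimensional bottlenecks. Let $M$ be the product of the matrices of $\mathrm{hold}_S$ in $A$ over the first idle stretch of instruction $t$. Each factor is within $O(\delta)$ of a rank-three projector, so $\|\wedge^4M\|\le(C\delta)^\ell$. Also $M=JJ^{\mathsf T}+O(\delta)$, so its third singular value is at least $1/2$. Its fourth singular value is therefore $O(\zeta)$. Factoring its best rank-three approximation gives
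$$M=G_tH_t+O(\zeta),\qquad G_t=J+O(\delta),\quad H_t=J^{\mathsf T}+O(\delta).$$
In the same way, the product of $\mathrm{hold}_{S'}$ over the second idle stretch is $G'_tH'_t+O(\zeta)$.

Let $w$ be the word that holds $\mathsf a_p$ from the first site and ends with $\mathrm{write}_p$ at $\mathrm A_t$. Define
$$\widetilde X_p^t:=l_pA(w)G_t=X_p^t+O(\delta).$$
For a tested triple $\tau$, let $w'$ consist of $\mathrm{test}_\tau$ at $\mathrm B_t$ followed by holds of $\mathsf z_\tau$. Then $\widetilde Y:=H_tA(w')r_\tau=Y^t_\tau+O(\delta)$ has norm at least $1/2$, and (2) gives $\widetilde X^t_p\widetilde Y=O(\zeta)$ for all three $p\in\tau$. Hence
$$\det(\widetilde X_p^t:p\in\tau)=O(\zeta).\tag{3}$$

Next we compare consecutive configurations. Let $w_1$ be the single symbol $\mathrm{move}$ at $\mathrm B_t$. Let $w_2$ be the word on the sites from $\mathrm B_{t-1}$ through $\mathrm B_t$ that holds $S$, moves at $\mathrm A_t$, and then holds $S'$. The $3\times3$ matrices
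$$R_1:=H_tA(w_1)G'_t,\qquad R_2:=H_{t-1}A(w_2)G_t'$$
are $I+O(\delta)$ and do not depend on a label. For kept $p$, the three keep symbols define columns $(X_p^t\times E_i)^{\mathsf T}+O(\delta)$ as above, with $H'_t$ in place of $H_t$. By (2), each of them annihilates both $\widetilde X^t_pR_1$ and $\widetilde X^{t-1}_pR_2$ up to $O(\zeta)$. Since $X_p^t$ has a coordinate equal to one, two of these columns have a cross product of norm at least $1/2$. Therefore
$$\widetilde X^t_pR_1\text{ and }\widetilde X^{t-1}_pR_2\text{ are proportional up to }O(\zeta).\tag{4}$$

In each configuration, apply a linear map $I+O(\delta)$ and rescale the points by factors $1+O(\delta)$, so that $E_1,\dots,E_4$ are exact, $E_5$ has first coordinate one, and the other five points have third coordinate one. Let $\widehat x^{\,t}$ be the first coordinate of $P_x$. Writing brackets for determinants of the perturbed points,
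$$\widehat x^{\,t}=\frac{[P_x,E_2,E_3]\,[E_1,E_2,E_4]}{[E_1,E_2,P_x]\,[E_4,E_2,E_3]}.$$
This expression is invariant under linear maps and rescalings, and its denominator is near one. So (4) gives $\widehat x^{\,t}=\widehat x^{\,t-1}+O(\zeta)$ whenever instruction $t$ does not assign $x$.

Expanding the determinants (3) gives, in turn, $E_5=(1,1,0)$, $P_x=(\widehat x,\widehat x,1)$ and $R=(\widehat x',\widehat y',1)$ for $R\in\{Q,Q'\}$, each up to $O(\zeta)$. The remaining determinant is then $\pm(\widehat x+\widehat y-\widehat z)$ or $\pm(\widehat x\widehat y-\widehat z)$, up to $O(\zeta)$. Thus every relation, including the last, holds for the hatted values up to $O(\zeta)$.

Each pass through item 2 of the program halves the previous error, so item 2 ends with $\widehat\alpha=4^{-B}h_i+O(\zeta)$. Item 3 gives $\widehat\alpha=\pm4^{-B}h_i+O(\sqrt\zeta)$. With these signs, the last relation yields
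$$\Big|\sum_i\pm h_i\Big|\le C\,4^BT\sqrt\zeta=O(B^22^{-B})<1.$$
The sum is an integer, so it vanishes. ∎

## C The Target State

The target uses the run in which all signs are positive. Its bond space has basis $(v,j)$, where $j$ is a lane and $v$ is a *sheet*. There is a *main* sheet $0$ and a *light* sheet $q$ for each $q\in\mathcal P$. For rings we add $D-r$ further main sheets. The bond dimension is thus $K=rD$ for sums and $K=D^2$ for rings. Unless stated otherwise, symbols preserve the sheet and unlisted entries are zero.

### C.1 One block

A block consists of an *entry* site, a *checkpoint*, the $m$ machine sites, a second checkpoint, and an *exit* site. In every sheet, each outer lane has its hold symbol at every site, and each of the $D$ lanes has its own hold symbol at the checkpoints.

In a main sheet the machine sites act by $V$. For each core lane $j$, the entry site has a symbol $\mathrm{enter}_j=[\mathsf e\to j]$ and the exit site has a symbol $\mathrm{exit}_j=[j\to\mathsf e]$.

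A light sheet $q$ has the following symbols, where $j$ ranges over core lanes and $p\in\tau$.

- $\mathrm{in}_{q,j}=[\mathsf{in}_q\to j]$, at the site just before each checkpoint.
- $\mathrm{out}_{q,j}=[j\to\mathsf{out}_q]$, at the site just after each checkpoint.
- $\mathrm{fuse}_p$, equal to $[\mathsf a_p\to\mathsf f_p]$ at machine site $1$ and to $[\mathsf f_p\to\mathsf f_p]$ at machine sites $2,\dots,m-1$.
- If $q=p$, the symbol $\mathrm{end}_{p,\tau}=[\mathsf f_p\to\mathsf z_\tau]$ at machine site $m$.

For sums only, machine site $m$ also has symbols $\mathrm{drop}_{p,\tau,q}=[(q,\mathsf f_p)\to(0,\mathsf z_\tau)]$, which change the sheet. Write $W(w)\in M_K$ for products of these matrices. They have norm $O(1)$.

The *fuses* of a pair $(p,\tau)$ with $p\in\tau$ are the machine words $\mathrm{fuse}_p^{m-1}\,\mathrm{end}_{p,\tau}$ and, for sums, $\mathrm{fuse}_p^{m-1}\,\mathrm{drop}_{p,\tau,q}$. A pair has one fuse for rings and $r$ fuses for sums. Their matrices are the distinct matrix units
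$$[(p,\mathsf a_p)\to(p,\mathsf z_\tau)],\qquad[(q,\mathsf a_p)\to(0,\mathsf z_\tau)]\quad(q\in\mathcal P).\tag{5}$$

### C.2 The chain

Define the block state and three parameters by
$$\phi:=\sum_w\langle0,\mathsf e|W(w)|0,\mathsf e\rangle\,|w\rangle,\qquad\mu:=1/\|\phi\|,\qquad N:=m^6,\qquad\theta:=N^{-1/2}.$$
Lemma 4 gives $\theta\le\mu\le1$. A *weighted block* is a block in which the enter symbols are multiplied by $\mu$ and the in symbols by $\theta$. The *boundary indices* are the $(v,j)$ with $j$ outer, and the $(v,\mathsf e)$ with $v$ main.

The target $u$ has the following sites.

1. A first site, whose symbol $(v,j)$ gives the row $\langle v,j|$.
2. A site with a symbol $\mathrm{id}=I$. For sums it also has a symbol $[(q,j)\to(0,k)]$ for each light sheet $q$ and all lanes $j,k$.
3. An exit site.
4. $N$ weighted blocks.
5. A last site, whose symbols are the boundary indices $\nu$ and give the columns $|\nu\rangle$.

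For rings we prepend a site $0$ with two symbols. Symbol $0$ leaves the row produced by the first site unchanged, and symbol $1$ projects it onto sheet $0$. No site has more than $d$ symbols, and $n=O(B^{21})$.

Each boundary index $\nu=(v,j)$ has a *background* $\gamma_\nu$. It is the word consisting of $\mathrm{hold}_j$ if $j$ is outer, and it is $\mu\phi$ if $j=\mathsf e$. Backgrounds are unit vectors, and those of different lanes are orthogonal.

Let $u_{\nu\nu'}$ be the state of a weighted block between boundary indices $\nu$ and $\nu'$. Then $u_{\nu\nu}=\gamma_\nu$. The only other nonzero elements go from $(q,\mathsf{in}_q)$ to $(q,\mathsf{out}_q)$ or to $(0,\mathsf e)$. Each is $\theta$ times a sum of $O(1)$ words containing an in symbol, so it is orthogonal to all backgrounds. A path through the chain uses at most one such element, and $N\theta^2=1$. Hence $1\le\|u\|\le C$.

## D Completeness

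**Proposition 6.** *If the instance has a solution, there is an unnormalized sum of $r$ bond-$D$ MPSs, respectively a bond-$D$ ring, that has a description of polynomial length and lies within $\operatorname{poly}(B)2^{-B}$ of $u$.*

*Proof.* Let $u^*$ be built like $u$, but from an accepting run and with $\mu$ rounded to a rational within $4^{-B}$. Only the background $\mu\phi$ changes, so Lemma 4 gives $\|u-u^*\|\le\operatorname{poly}(B)2^{-B}$. We construct states $\psi_\lambda$ of the required form that converge to $u^*$ as $\lambda\to\infty$. Throughout, we treat the $m$ machine sites of a block as one site.

*Levels.* At each cut, assign an integer $y_v(j)$ to every sheet and lane. Put $L_i:=i(2m+5)$ and $\Omega:=2L_{N+1}$.

In sheet $q$, the lanes $\mathsf{in}_q$ and $\mathsf{out}_q$ have level $0$. In all other cases an $\mathsf{in}$ lane has level $-\Omega$ and an $\mathsf{out}$ lane has level $\Omega$. Core lanes have level $0$ in main sheets. In sheet $q$ their levels are:

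- $0$ on both sides of the second site of the chain, and $L_i-1$ just before block $i$ (with $i=N+1$ at the end);
- on both sides of the first checkpoint of block $i$, $L_i+2m+2$ for $\mathsf a_q$, $L_i+m+1$ for the other $\mathsf a_p$, and $L_i$ for the rest;
- on both sides of the second checkpoint of block $i$, $L_i+m+2$ for $\mathsf z_\tau$ with $q\in\tau$, and $L_i+2m+3$ for the rest.

*Coordinates.* A prefix of a ring is a $D\times D$ matrix, and a prefix of a sum is a list of $r$ row vectors. In both cases write it as $(x_{v,j})$, identifying rows or branches with sheets. For rings use the coordinates $\xi_{v,j}=\lambda^{-y_v(j)}x_{v,j}$. For sums use
$$\xi_{0,j}=\lambda^{-y_0(j)}\sum_vx_{v,j},\qquad\xi_{q,j}=\lambda^{-y_q(j)-3\Omega}x_{q,j}.$$
These changes of coordinates are invertible, so the first and last sites of $u^*$ can be reproduced exactly. Site $0$ of the ring gets the matrices $I$ and $|0\rangle\langle0|$.

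Let $y,y'$ be the levels before and after a site. A matrix $A\in M_D$ used in the ring, or in all branches, acts on each sheet $v$ separately, with entries
$$\lambda^{y_v(j)-y'_v(k)}A_{jk}.\tag{6}$$
A matrix used only in branch $q$ annihilates the other sheets. It sends $(q,j)$ to $(0,k)$ with coefficient
$$\lambda^{y_q(j)+3\Omega-y_0'(k)}A_{jk},\tag{7}$$
and to $(q,k)$ with a coefficient at least $\lambda$ times smaller.

*Tensors.* In the ring, or in every branch, use the matrices of sheet $0$ of $u^*$, together with the following.

- $\mathrm{in}_{q,j}$ gets $\theta\lambda^{y_q'(j)}[\mathsf{in}_q\to j]$, and $\mathrm{out}_{q,j}$ gets $\lambda^{-y_q(j)}[j\to\mathsf{out}_q]$.
- Each fuse symbol and end symbol gets $\lambda^{-1}$ times its lane matrix from Appendix C.

For sums, add the following in branch $q$ only.

- The symbol $[(q,j)\to(0,k)]$ at the second site gets $\lambda^{y'_0(k)-y_q(j)-3\Omega}[j\to k]$.
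- $\mathrm{drop}_{p,\tau,q}$ gets $\lambda^{m-1-y_q(\mathsf a_p)-3\Omega}[\mathsf f_p\to\mathsf z_\tau]$.

*Limits.* We check that every matrix, in the coordinates $\xi$, equals that of $u^*$ up to $O(1/\lambda)$.

By (6), the symbol $\mathrm{id}$, the holds of outer lanes and the checkpoint holds are exact. The in and out symbols are exact in their own sheet, and the levels $\pm\Omega$ suppress them elsewhere. In a main sheet, the remaining shared words are exact or contain a factor $\lambda^{-1}$.

In a light sheet $q$, the enter and exit symbols vanish in the limit because core levels strictly increase across those sites. For a shared machine word between core lanes, the exponent in (6) is negative unless $j=\mathsf a_q$ and $k=\mathsf z_\tau$ with $q\in\tau$. In that case it equals $m$. By Lemma 4, all paths between these two lanes through the registers have amplitude exactly zero. The only other path is the fuse, with amplitude $\lambda^{-m}$. This gives the first matrix in (5).

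By (7), the extra symbols at the second site have the correct limits. A nonzero machine word ending in $\mathrm{drop}_{p,\tau,q}$ starts from $\mathsf a_p$ or from $\mathsf s$. From $\mathsf a_p$ it is the fuse, and (7) equals one. From $\mathsf s$, (7) is at most $\lambda^{L_i+m-1-y_q(\mathsf a_p)}\le\lambda^{-2}$. This gives the remaining matrices in (5).

Summing over all words gives $\|\psi_\lambda-u^*\|\le C^n/\lambda$. Take $\lambda=2^{n^2}$. All levels are $O(n)$, so the description has polynomial length. ∎

## E Soundness

Suppose that $\psi\in\mathcal C$ has $F(u,\psi)\ge1-2\varepsilon_0$. Rescale $\psi$ so that $\eta:=\|\psi-u\|=O(\sqrt{\varepsilon_0})$. Choosing $\varepsilon_0$ small, we may assume $\eta\le\delta^2$.

We view $\psi$ as an open MPS of bond dimension $K$ whose matrices lie in an algebra $\mathfrak M$. For sums, $\mathfrak M=M_D^{\oplus r}$ acts on $(\mathbb C^D)^{\oplus r}$. For rings, $\mathfrak M=M_D$ acts on the space $M_D$ by right multiplication. A *component* is the chain of $D\times D$ matrices given by one simple summand of $\mathfrak M$. A sum has $r$ components and a ring has one.

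### E.1 Isolating the components

Call a cut of an MPS *full* if every standard basis vector occurs both as the row of some prefix word and as the column of some suffix word.

**Lemma 7.** *Let two open MPSs have the same bounded bond dimension, and suppose that all their amplitudes differ by at most a small number $t$. Let $A$ and $A_0$ be their matrices. At each full cut of the second MPS, the rows of its chosen prefix words in the first MPS form a basis. In these bases, $A(w)=A_0(w)+O(t)$ for every word $w$ between two full cuts with $\|A_0(w)\|=O(1)$.*

*Proof.* At a full cut $i$, collect those rows into a matrix $P_i$, and the columns of the chosen suffix words into a matrix $R_i$. The hypothesis gives $P_iR_i=I+O(t)$ and $P_iA(w)R_j=A_0(w)+O(t)$. So $P_i$ is invertible, and $P_iA(w)P_j^{-1}=P_iA(w)R_j(P_jR_j)^{-1}=A_0(w)+O(t)$. ∎

Complete the backgrounds to an orthonormal basis of each block, so that they count as symbols. The cuts on both sides of the second site of $u$ are then full. A suitable suffix consists of the symbol $\mathrm{id}$ if needed, a hold, exit or out symbol, $N$ copies of a background, and a last symbol.

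For rings, apply Lemma 7 with symbol $0$ at site $0$. It shows that the matrix of this symbol is invertible. We move that matrix to the last site by cyclicity of the trace, and so assume it is $I$. In both cases the vectors $l_\nu$ produced by the first site of $\psi$ form a basis of $\mathbb C^K$.

**Lemma 8.** *Each component acts on an $\mathfrak M$-invariant subspace of dimension $D$ that contains, for every lane $j$, a vector $\sum_\nu\xi_\nu l_\nu$ with $\xi=\langle0,j|+O(\delta)$.*

*Proof.* For sums, take the summand of $(\mathbb C^D)^{\oplus r}$ belonging to the component. Suppose that it contains $\sum_\nu\xi_\nu l_\nu$ with $\|\xi\|=1$, and let $(q,j)$ be a light index. Apply to this vector the symbol $\mathrm{id}$ and the $D$ symbols $[(q,j)\to(0,k)]$. The $D+1$ images lie in the summand, so they are linearly dependent. By Lemma 7, their coordinates at $(q,j)$ and in sheet $0$ form the singular matrix
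$$\begin{pmatrix}\xi_{q,j}+O(\eta)&O(1)\\O(\eta)&\xi_{q,j}I+O(\eta)\end{pmatrix}.$$
Taking a Schur complement shows that $\xi_{q,j}=O(\sqrt\eta)=O(\delta)$. The summand is therefore the graph, over sheet $0$, of a map of norm $O(\delta)$.

For rings, let $Z$ be the matrix of symbol $1$ at site $0$. Pairing $Zl_\nu$ with the suffixes above shows that left multiplication by $Z$, in the basis $l_\nu$, is within $O(\eta)$ of the projector onto sheet $0$. The same holds for left multiplication by the spectral projector $\pi$ of $Z$ for the eigenvalues near $1$. So $\pi M_D$ has dimension $D$, and it is the required subspace. ∎

### E.2 Finding a good block

**Lemma 9.** *There is a block of $\psi$, with matrices $A$, that has the following two properties.*

1. *For suitable rows $\widehat l_\nu$ and columns $\widehat r_{\nu'}$,*
$$\widehat l_\nu A(w)\widehat r_{\nu'}=\langle\nu|W(w)|\nu'\rangle+O(\delta)$$
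*for all block words $w$ and all boundary indices $\nu,\nu'$.*
2. *The same holds for each component, with its own rows and columns, when $\nu,\nu'$ range over the boundary indices of sheet $0$.*

*Proof.* Fix $\nu,\nu'$ and a block $i$. At the first site choose the symbol $\nu$. At the next two sites choose $\mathrm{id}$ and the hold or exit symbol that preserves $\nu$. For rings, choose symbol $0$ at site $0$. Contract the blocks before $i$ with $\gamma_\nu$ and the blocks after $i$ with $\gamma_{\nu'}$, and choose the last symbol $\nu'$.

Applied to $u$, this contraction gives exactly $u_{\nu\nu'}$. Applied to $\psi-u$, it gives a vector $e_i$ on block $i$ with $\|e_i\|\le\eta$. If $\gamma_\nu=\gamma_{\nu'}$, let $e_i'$ be the part of $e_i$ orthogonal to this background. Otherwise let $e_i':=e_i$.

The vectors $\gamma_\nu^{\otimes(i-1)}\otimes e'_i\otimes\gamma_{\nu'}^{\otimes(N-i)}$ are projections of one slice of $\psi-u$. The subspaces belonging to $i$ and $i'$ are orthogonal whenever $|i-i'|\ge2$. Hence $\sum_i\|e'_i\|^2\le2\eta^2$.

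For a component, contract the first site with the vector $\xi$ of Lemma 8 in place of the symbol $\nu$. The resulting state involves only the matrices of that component. It is within $O(\delta)$ of the corresponding slice of $u$, because $\|\psi\|=O(1)$. The same argument gives $\sum_i\|e_i'\|^2=O(\delta^2)$.

There are only $O(1)$ cases in all. So a single block $i$ has $\|e'_i\|=O(\delta\theta)$ in every case.

It remains to remove the weights. Define $(\omega_\nu,\omega'_\nu)$ to be $(\theta,1/\theta)$ for $\mathsf{in}$ lanes, $(1,1)$ for $\mathsf{out}$ lanes, and $(\mu,1)$ for $\mathsf e$. By Appendix C.2,
$$u_{\nu\nu'}(w)=\omega_\nu\omega'_{\nu'}\langle\nu|W(w)|\nu'\rangle.$$
Divide the contracted prefix of $\psi$ by $\omega_\nu$ and the contracted suffix by $\omega'_{\nu'}$. Since $\omega_\nu\omega'_{\nu'}\ge\theta$, the error $e_i'$ contributes $O(\delta)$ to each amplitude. The remaining error is $O(\delta)$ times $\gamma_\nu$, and it occurs only when the two backgrounds agree. In that case $\gamma_\nu/(\omega_\nu\omega'_{\nu'})$ is either a single word or $\phi$, so its amplitudes are $O(1)$. ∎

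### E.3 The zeros

**Proposition 10.** *If some $\psi\in\mathcal C$ has $F(u,\psi)\ge1-2\varepsilon_0$, then the Partition instance has a solution.*

*Proof.* Work in the block given by Lemma 9.

The four cuts adjacent to the checkpoints are full for $W$. Outer lanes are reached and read by holds. Core lanes of a light sheet are reached by in symbols and read by out symbols. Core lanes of a main sheet are reached by an enter symbol, or by entering $\mathsf s$ and loading at the last possible site. They are read by an exit symbol, or by unloading at once and holding $\mathsf e$. For sheet $0$ alone, the same words show that every cut between the entry and exit sites is full.

Lemma 7 now provides two kinds of bases. In the *global* bases of $\mathbb C^K$, words between the four cuts have matrices $W(w)+O(\delta)$. In the *local* bases of $\mathbb C^D$ belonging to a component, words between any two cuts have the matrices of sheet $0$, up to $O(\delta)$.

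Number the lanes $1,\dots,D$. Let $H_j,H_j'\in\mathfrak M$ be the matrices of $\mathrm{hold}_j$ at the two checkpoints. Let $\pi_j$ and $\pi'_j$ be the spectral projectors, for the eigenvalues near $j$, of
$$\Big(\sum_kH_k\Big)^{-1}\sum_kkH_k\qquad\text{and}\qquad\Big(\sum_kkH_k'\Big)\Big(\sum_kH'_k\Big)^{-1}.$$
They belong to $\mathfrak M$ and act on the bonds at the two ends of the machine. In global and local bases alike, they are within $O(\delta)$ of the projector onto lane $j$. In particular they have rank one in each component. So, for $p\in\tau$, the space
$$\pi_{\mathsf a_p}\,\mathfrak M\,\pi'_{\mathsf z_\tau}$$
has dimension $r$ for sums and dimension one for rings. This is the number of fuses of $(p,\tau)$.

As $f$ ranges over these fuses, the elements $\pi_{\mathsf a_p}A(f)\pi'_{\mathsf z_\tau}$ are within $O(\delta)$ of the distinct matrix units (5) in the global bases. They therefore form a well-conditioned basis of this space. Every machine word $w$ has $\|A(w)\|=O(1)$ in the global bases. Consequently
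$$\pi_{\mathsf a_p}A(w)\pi'_{\mathsf z_\tau}=\sum_fc_f(w)\,\pi_{\mathsf a_p}A(f)\pi'_{\mathsf z_\tau},\qquad c_f(w)=O(1).$$

This is an identity in $\mathfrak M$, so we may read it in one component and in the local bases. There each symbol of a fuse has norm $O(\delta)$, since its matrix in sheet $0$ is zero. Hence
$$\|\pi_{\mathsf a_p}A(w)\pi'_{\mathsf z_\tau}\|\le C(C\delta)^m\le2^{-\ell}.$$
Proposition 5 applies to this component, with $l_p=\langle\mathsf a_p|\pi_{\mathsf a_p}$ and $r_\tau=\pi'_{\mathsf z_\tau}|\mathsf z_\tau\rangle$. ∎

*Proof of Theorem 1.* The reduction outputs $u$ with $\mu$ rounded to within $4^{-B}$. This takes polynomial time and changes $u$ by at most $\operatorname{poly}(B)4^{-B}$. If the instance has a solution, Proposition 6 gives fidelity at least $1-2^{-B}\ge1-2^{-n^{1/22}}$. Otherwise Proposition 10 bounds every fidelity by $1-2\varepsilon_0$ before the rounding, and hence by $1-\varepsilon_0$ after it. ∎

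## F Consequences for Learning

*Proof of Corollary 2.* An explicit open MPS can be prepared to any inverse-polynomial accuracy in polynomial time [SSV+05]. Run the algorithm on copies of $u/\|u\|$.

An estimate as in item 1 separates the two cases of Theorem 1. So does an estimate of the fidelity between $u$ and the output of item 2.

For item 3, stop the algorithm at its time bound, and accept only if it outputs a valid description whose fidelity with $u$ exceeds $1-\varepsilon_0$. This fidelity can be computed exactly by contraction. In the No case we never accept. In the Yes case, polynomially many copies of $u/\|u\|$ are within trace distance $o(1)$ of copies of a state satisfying the promise. We therefore accept with probability at least $2/3-o(1)$. ∎

*Proof of Proposition 3.* We use two facts from the proofs in [CC26, Appendix F].

First, let $v$ be a target of fixed bond dimension and norm at most one, and let $t\in(0,1)$. Their joint dynamic program, run without the interference messages, lists branch tuples in time $(n/t)^{O(1)}$. Every tuple in $\mathsf{MPS}_D^r$ has a listed tuple whose overlaps $\langle\psi_a|v\rangle$ and $\langle\psi_a|\psi_b\rangle$ agree with its own to within $t$.

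Second, their compression and relevant-subspace steps turn an optimizer against such targets into an agnostic learner, with polynomial overhead at fixed accuracy. These steps use only that the comparators and the outputs lie in $\mathsf{MPS}_{rD}$.

It thus suffices to optimize against $v$ to a fixed error $\varepsilon'$. Take $t=\varepsilon'/(C\kappa^2)$, and combine each listed tuple with each coefficient vector in a $t$-net of the $\ell_1$ ball of radius $\kappa$. The combination that approximates an optimal comparator has squared norm $1+O(\kappa^2t)$, and its overlap with $v$ is within $O(\kappa t)$ of the optimum. Among the combinations of norm at least $1/2$, return the one with the largest overlap after normalization. It lies in $\mathsf{SUM}_{r,D}(2\kappa)$, and its squared overlap is at least the optimum minus $\varepsilon'$. ∎

## References

- [AAI10] D. Aharonov, I. Arad, S. Irani. Efficient algorithm for approximating one-dimensional ground states. *Phys. Rev. A* 82, 012315 (2010).
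- [AD26] S. Arunachalam, A. Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425.
- [BBK+25] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, E. Tang. Learning the closest product state. arXiv:2411.04283.
- [BLF22] T. Barthel, J. Lu, G. Friesecke. On the closedness and geometry of tensor network state sets. arXiv:2108.00031.
- [CC26] C. Cedillo Vayson de Pradenne, J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148.
- [CGSW21] M. Christandl, F. Gesmundo, D. Stilck França, A. H. Werner. Optimization at the boundary of the tensor network variety. arXiv:2006.16963.
- [CLVW20] M. Christandl, A. Lucia, P. Vrana, A. H. Werner. Tensor network representations from the geometry of entangled states. arXiv:1809.08185.
- [CMS26] M. C. Caro, N. McHugh, S. Strelchuk. Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography. arXiv:2609.04165.
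- [CP71] J. W. Carlyle, A. Paz. Realizations by stochastic finite automata. *J. Comput. Syst. Sci.* 5 (1971).
- [CPF+10] M. Cramer et al. Efficient quantum state tomography. *Nat. Commun.* 1, 149 (2010).
- [dSL08] V. de Silva, L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.* 30 (2008).
- [HL13] C. J. Hillar, L.-H. Lim. Most tensor problems are NP-hard. *J. ACM* 60 (2013).
- [Kar72] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations* (1972).
- [KGE14] M. Kliesch, D. Gross, J. Eisert. Matrix product operators and states: NP-hardness and undecidability. arXiv:1404.4466.
- [LQY12] J. M. Landsberg, Y. Qi, K. Ye. On the geometry of tensor network states. *Quantum Inf. Comput.* 12 (2012).
- [Mnë88] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346 (1988).
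- [SC10] N. Schuch, J. I. Cirac. Matrix product state and mean-field solutions for one-dimensional systems can be found efficiently. *Phys. Rev. A* 82, 012314 (2010).
- [SCV08] N. Schuch, J. I. Cirac, F. Verstraete. Computational difficulty of finding matrix product ground states. *Phys. Rev. Lett.* 100, 250501 (2008).
- [SSV+05] C. Schön, E. Solano, F. Verstraete, J. I. Cirac, M. M. Wolf. Sequential generation of entangled multiqubit states. *Phys. Rev. Lett.* 95, 110503 (2005).
- [Str87] V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376 (1987).
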